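\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hspace{\fill}\rule{1.5ex}{1.5ex}\medskip}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mf}{\mu_{\mathrm f}}
\newcommand{\mr}{\mu_{\mathrm r}}
\newcommand{\Kf}{K^\star_{\mathrm f}}
\newcommand{\Kr}{K^\star_{\mathrm r}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exact Channel Conditions for Delay-Independent Consensus\\ over Multipath Wireless Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor network can compute a decision statistic without a fusion center by synchronizing the state derivatives of its nodes. Over multipath links, this scheme is known to tolerate arbitrary propagation delays under a sufficient condition of low-pass type. We give \emph{necessary and sufficient} conditions for time-invariant channels with arbitrary real taps, both when the constant link delays are free and when they are reciprocal, that is, equal in the two directions. If the network has a spanning directed tree and every link has positive DC gain, the low-pass condition can be dropped. There is then a positive, possibly infinite, critical coupling gain: below it consensus is reached exponentially for all delays of the given type, and above it some delays prevent consensus. Above the critical gain for reciprocal delays, almost every placement of the sensors in the plane becomes unstable once it is sufficiently enlarged. For free delays, the test is a Perron root at each frequency. For reciprocal delays, deciding convergence for all gains is coNP-hard, but the same Perron root is within a factor $\pi/2$ of the exact test quantity for every network size, and $\pi/2$ is optimal.
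\end{abstract}

\section{Introduction}

Consensus algorithms let the nodes of a network agree on a function of their measurements through local exchanges \cite{OFM}. Over a radio medium each exchange is delayed and filtered, and one would like guarantees that require no knowledge of the delays. The case of nonnegative weights is well understood. If only the received states are delayed, a spanning directed tree suffices whatever the delays \cite{SBP}, and there are extensions to nonnegative delay kernels \cite{Atay} and to time-varying networks \cite{PC}.

Multipath channels are different, because their taps may be negative. Scutari and Barbarossa \cite{SB} proved that a spanning directed tree still gives consensus for all delays, provided that every link has positive DC gain and that, at each node, the sum of the incoming amplitude responses is largest at zero frequency. Their simulations converge on channels that need not satisfy the last condition, and they do not determine which channels can be tolerated. Wang and Elia \cite{WE} characterize consensus for a given set of channel filters, and obtain a sufficient condition of the same low-pass type. Other frequency-domain conditions for heterogeneous dynamics and delays appear in \cite{LV,MPA}, and \cite{BM} studies which agreement trajectories survive link dynamics.

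Exact delay-independent criteria come from a separate line of work. For single-tap couplings with independent delays, stability is governed by diagonal dominance \cite{LA,HS}. For general linear systems, one replaces each delay by an arbitrary phase and sweeps the frequency \cite{HIT,CL,YWPT}. The resulting test is a structured singular value \cite{Doyle}, and the general problem is NP-hard \cite{TO}. These criteria concern asymptotic stability, whereas a consensus system always has a characteristic root at the origin. They also let the delays vary independently, whereas the $N(N-1)$ link delays of a planar network are functions of $2N$ coordinates.

In this paper we determine which channels the algorithm of \cite{SB} tolerates. The contributions are the following: i) we give necessary and sufficient conditions for consensus under all free, or all reciprocal, link delays, with no sign assumption on the taps or on the DC gains; ii) for positive DC gains and a spanning directed tree, we show that every frequency response is admissible below a critical coupling gain, and we characterize the networks for which this gain is infinite; iii) under the same assumptions, we prove that the critical gain for delays generated by planar distances is the one for reciprocal delays; iv) we show that the exact reciprocal test is coNP-hard, and that a Perron root approximates its test quantity within the sharp factor $\pi/2$. The passage from delays to phases in i) is the classical idea just recalled. To our knowledge the four results, and in particular the matrix inequality behind iv), are new.

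\section{How Multipath and Delays Enter the Consensus Mechanism}

Consider $N\ge2$ sensors, and let $g_i\in\mathbb R$ be the statistic that sensor $i$ computes from its own measurement. As in \cite{SB}, the states obey
\begin{equation}\label{sys}
\dot x_i(t)=g_i+\frac{K}{c_i}\sum_{k\ne i}\sum_{l=1}^{L}a_{ik}^{(l)}\Big(x_k\big(t-\tau_{ik}^{(l)}\big)-x_i(t)\Big),\qquad t>0,\quad i=1,\dots,N,
\end{equation}
with continuous initial functions. Throughout the paper, the coupling gain $K$ and the weights $c_i$ are positive, and the taps $a_{ik}^{(l)}$ are real constants.

We write each path delay as
\[
\tau_{ik}^{(l)}=d_{ik}+\theta_{ik}^{(l)},\qquad d_{ik}\ge0,\quad\theta_{ik}^{(l)}\ge0 .
\]
The \emph{link delay} $d_{ik}$ is unknown. The \emph{excess delays} $\theta_{ik}^{(l)}$ belong to the channel, whose transfer function is
\[
H_{ik}(s)=\sum_{l=1}^L a_{ik}^{(l)}e^{-s\theta_{ik}^{(l)}},\qquad H_{ii}(s)=0 .
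\]
There is a link from $k$ to $i$ if $H_{ik}\not\equiv0$, and $H_{ik}(0)$ is its DC gain. We put $\m H(s)=[H_{ik}(s)]$ and $\m d=[d_{ik}]$. The link delays are called \emph{free} if $\m d$ ranges over the set $\mathcal T_{\mathrm f}$ of all nonnegative matrices, and \emph{reciprocal} if it ranges over the subset $\mathcal T_{\mathrm r}$ of symmetric ones. They are \emph{planar} if $d_{ik}=\|\m p_i-\m p_k\|$ for some positions $\m p_i\in\mathbb R^2$, in units where the propagation speed is one. Planar delays are reciprocal. The channels themselves may be asymmetric in all three cases.

\head{Consensus on the state derivative.} We use the notion of consensus of \cite{SBP,SB}, and require it for all values of the local statistics.

\begin{definition}
System \eqref{sys} \emph{globally synchronizes} if, for every $\m g\in\mathbb R^N$, there is a number $\alpha^\star(\m g)$ such that $\dot x_i(t)\to\alpha^\star(\m g)$ as $t\to\infty$, for every $i$ and every initial function.
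\end{definition}

\section{Necessary and Sufficient Conditions on the Channels}

We first fix some notation. Let $\delta_i=\sum_kH_{ik}(0)$ be the in-degree of node $i$, and put $\m D=\diag(\delta_i)$ and $\m C=\diag(c_i)$. The Laplacian is $\m L=\m D-\m H(0)$. We denote by $\gamma_i$ the determinant of $\m L$ with row and column $i$ removed. By the matrix-tree theorem, $\gamma_i$ is the sum, over the spanning directed trees rooted at $i$, of the products of their DC gains. A digraph that has a spanning directed tree is \emph{quasi-strongly connected} (QSC). We also define
\[
b_i=c_i+K\sum_{k,l}a_{ik}^{(l)}\theta_{ik}^{(l)},\qquad \m M_K(s)=\Big(\frac sK\m C+\m D\Big)^{-1}\m H(s).
\]
Neither quantity depends on the link delays.

We write $\rho$ for the spectral radius, $\circ$ for the entrywise product, $|\m X|$ for the entrywise modulus, and $j$ for the imaginary unit. For a complex matrix $\m X$ with zero diagonal, let
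\begin{equation}\label{radii}
\mf(\m X)=\rho(|\m X|),\qquad
\mr(\m X)=\max\big\{\rho(\m X\circ\m Z):\ \m Z=\m Z^T,\ |Z_{ik}|=1\ \ \forall i,k\big\}.
\end{equation}
Since $\rho(\m Y)\le\rho(|\m Y|)$, the Perron root $\mf$ equals the same maximum taken without the constraint $\m Z=\m Z^T$. We can now state the main result.

\begin{theorem}\label{T1}
Let $\nu\in\{\mathrm f,\mathrm r\}$. System \eqref{sys} globally synchronizes for every $\m d\in\mathcal T_\nu$ if and only if the following conditions hold:

\noindent\textbf{a1)} $\delta_i\ge0$ for all $i$;

\noindent\textbf{a2)} $\sum_i\gamma_ib_i>0$;

\noindent\textbf{a3)} $\mu_\nu(\m M_K(j\omega))<1$ for all $\omega>0$.

\noindent In that case, for each $\m d\in\mathcal T_\nu$, the derivatives converge exponentially to
\begin{equation}\label{alpha}
\alpha^\star(\m g)=\frac{\sum_i\gamma_ic_ig_i}{\sum_i\gamma_ic_i+K\sum_i\gamma_i\sum_{k,l}a_{ik}^{(l)}\tau_{ik}^{(l)}},
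\end{equation}
and the denominator is at least $\sum_i\gamma_ib_i$.
\end{theorem}
\begin{proof}
The proofs of all the theorems are given in the Appendix.
\end{proof}

When the DC gains are positive, the criterion reduces to a threshold on $K$. Define
\[
K^\star_\nu=\sup\{K>0:\ \textbf{a3)}\text{ holds}\},\qquad
V_{ik}=\sum_{l,m:\ a_{ik}^{(l)}>0>a_{ik}^{(m)}}\big|a_{ik}^{(l)}a_{ik}^{(m)}\big|\big(\theta_{ik}^{(l)}-\theta_{ik}^{(m)}\big)^2 .
\]

\begin{theorem}\label{T2}
Assume that the digraph of the links is QSC and that every link has positive DC gain. Let $\nu\in\{\mathrm f,\mathrm r\}$.

\noindent i) If $K<K^\star_\nu$, system \eqref{sys} globally synchronizes for every $\m d\in\mathcal T_\nu$. If $K>K^\star_\nu$, it fails to do so for some $\m d\in\mathcal T_\nu$.

\noindent ii) With the sum running over the links that enter node $i$, and with $0^{-1/2}=\infty$,
\begin{equation}\label{K0}
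\Kr\ \ge\ \Kf\ \ge\ K_0\triangleq\min_i\ c_i\Big(\delta_i\sum_k\frac{V_{ik}}{H_{ik}(0)}\Big)^{-1/2}>0 .
\end{equation}

\noindent iii) $K^\star_\nu=\infty$ if and only if $\mu_\nu(\m D^\dagger\m H(j\omega))\le1$ for all $\omega>0$, where $\m D^\dagger$ is the pseudoinverse of $\m D$.
\end{theorem}

\noindent\textbf{Remark 1 - Relation to the low-pass condition:} Theorem 1 of \cite{SB} assumes positive DC gains and
\begin{equation}\label{old}
\sum_k|H_{ik}(j\omega)|\le\sum_kH_{ik}(0)\qquad\text{for all } i\text{ and }\omega .
\end{equation}
This says that the row sums of $|\m D^\dagger\m H(j\omega)|$ are at most one, so it implies $\Kf=\infty$ by part iii). If the digraph is not QSC, then $\bs\gamma=\m 0$, and Lemma \ref{L1} below excludes synchronization for all delays. The convergence theorem of \cite{SB} is thus a special case. By parts i) and ii), condition \eqref{old} can be removed altogether if one takes $K<K_0$. The term of node $i$ in \eqref{K0} involves only its own incoming channels.

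\head{Remark 2 - Role of the DC gains:} Suppose that all in-degrees are positive and that the links with nonzero DC gain form a strongly connected digraph. If one DC gain is negative, then $|\m M_K(0)|$ is irreducible, all its row sums are at least one, and one of them exceeds one. Its Perron root therefore exceeds one, and \textbf{a3)} with $\nu=\mathrm f$ fails near $\omega=0$ for every $K$. The sign assumption of Theorem \ref{T2} thus cannot simply be dropped.

\head{Remark 3 - Bias removal:} In the setting of Theorem \ref{T2} with $K<K^\star_\nu$, formula \eqref{alpha} gives $\alpha^\star(\m g)/\alpha^\star(\m 1)=\sum_i\gamma_ic_ig_i/\sum_i\gamma_ic_i$. The compensation procedure of \cite[Remark 3]{SB} therefore remains valid without \eqref{old}.

\medskip
The destabilizing delays in Theorem \ref{T1} are chosen link by link, and they need not be the distances of any deployment. The next result shows that the instability nevertheless occurs in typical deployments of large diameter.

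\begin{theorem}\label{T3}
For Lebesgue-almost every $(\m p_1,\dots,\m p_N)\in(\mathbb R^2)^N$ the following holds. If $\mr(\m M_K(j\omega_0))>1$ for some $\omega_0>0$, then for all sufficiently large $R$, system \eqref{sys} with $d_{ik}=R\|\m p_i-\m p_k\|$ has a characteristic root with positive real part.

In particular, under the assumptions of Theorem \ref{T2}, the system globally synchronizes for every planar placement if $K<\Kr$. If $K>\Kr$, it is unstable for almost every placement and all sufficiently large $R$.
\end{theorem}

The quantity relevant to planar networks is therefore $\mr$, which is defined by a nonconvex maximization. Our last theorem compares it with the Perron root.

\begin{theorem}\label{T4}
i) Every complex square matrix $\m X$ with zero diagonal satisfies
\begin{equation}\label{pi2}
\mr(\m X)\le\mf(\m X)\le\frac\pi2\,\mr(\m X).
\end{equation}
No constant smaller than $\pi/2$ is valid for all $N$.

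\noindent ii) If $\omega>0$ and $H_{ik}(j\omega)\overline{H_{ki}(j\omega)}\ge0$ for all $i,k$, then $\mr(\m M_K(j\omega))=\mf(\m M_K(j\omega))$.

\noindent iii) Deciding whether $\Kr=\infty$ is coNP-hard, even for complete digraphs with $c_i=1$, unit DC gains, and three rational taps per link at excess delays $0,1,2$.
\end{theorem}

\noindent\textbf{Remark 4 - Effect of channel asymmetry:} Part ii) applies at all frequencies when the two directions of each link differ by a positive factor, as with reciprocal propagation and unequal transmit powers. It also applies to one-way links. For such networks, under the assumptions of Theorem \ref{T2}, the free, reciprocal and planar critical gains coincide.

For arbitrary channels satisfying \textbf{a1)} and \textbf{a2)}, the Perron root $\rho(|\m M_K(j\omega)|)$ gives a two-sided test. If it is below $1$ for all $\omega>0$, every placement synchronizes. If it exceeds $\pi/2$ for some $\omega>0$, almost every placement is unstable after sufficient enlargement. The examples below show that neither constant can be improved.

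\section{Numerical Examples and Conclusion}

All values in this section come from closed-form expressions, with $c_i=1$.

As a first example, take a QSC digraph in which every node has $n$ incoming links, all with a negative echo: $H_{ik}(s)=1+\epsilon-\epsilon e^{-s\Theta}$, where $\epsilon,\Theta>0$. Then $|H_{ik}(j\omega)|^2=1+4\epsilon(1+\epsilon)\sin^2(\omega\Theta/2)$, so \eqref{old} fails however weak the echo is. By Theorem \ref{T4} ii), both radii equal $n|H_{ik}(j\omega)|/\sqrt{n^2+\omega^2/K^2}$. Hence
\[
\Kf=\Kr=K_0=\frac1{n\Theta\sqrt{\epsilon(1+\epsilon)}},
\]
and the bound \eqref{K0} is attained. For $\epsilon=1/8$ the critical gain is $8/(3n\Theta)$.

As a second example, take $N=2$, $H_{12}(s)=(9-e^{-s})/8$ and $H_{21}(s)=(1+e^{-s})/2$. The first link violates \eqref{old}, since $|H_{12}(j\pi)|=5/4$. However,
\[
\mf(\m H(j\omega))^4=\Big(1+\tfrac9{16}\sin^2\tfrac\omega2\Big)\cos^2\tfrac\omega2\le1,
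\]
so $\Kf=\infty$. The attenuation of one link compensates for the amplification of the other.

As a third example, take the complete digraph with
\begin{equation}\label{three}
H_{ik}(s)=\tfrac14(1+e^{-s})^2+\tfrac14W_{ik}(1-e^{-s})^2,\qquad i\ne k,
\end{equation}
where $W_{ik}=\kappa_N\operatorname{sgn}(k-i)$, $\kappa_N=(N-1)\tan\frac{\pi}{2N}$ and $N\ge3$. We show in the Appendix that $\Kr=\infty$. On the other hand, $\mf(\m D^{-1}\m H(j\pi))=\kappa_N$, which exceeds $1$ and tends to $\pi/2$ as $N\to\infty$. Testing \textbf{a3)} at $\omega=\pi$ gives $\Kf\le\pi/\big((N-1)\sqrt{\kappa_N^2-1}\big)$. For $N=10$, we have $\kappa_N\approx1.425$ and $\Kf<0.35$. This network synchronizes for every gain and every placement, although nonreciprocal delays can destabilize it at moderate gain.

To conclude, we have replaced the sufficient channel condition of \cite{SB} by exact conditions for free and reciprocal link delays. For QSC networks with positive DC gains, we have also identified the critical gain for planar delays. The analysis is limited to real, time-invariant channels and constant delays. It does not decide the planar case at the single value $K=\Kr$. It also gives no bound on the enlargement needed in Theorem \ref{T3}, which leaves room for larger gains in networks of known diameter.

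\section{Appendix}

We first reduce synchronization to the location of the characteristic roots, and then prove the theorems in order. We write $\mathbb C_+=\{s:\re s>0\}$. Two classical facts are used repeatedly. The first is Hurwitz's theorem: if holomorphic functions converge locally uniformly on a domain to $f\not\equiv0$, then each zero of $f$ is a limit of their zeros. The second is the formula $\rho(\m X)=\limsup_n|\tr\m X^n|^{1/n}$.

\head{Characteristic roots:} Put $\m E(s)=[e^{-sd_{ik}}]$ and $\m G(s)=\m M_K(s)\circ\m E(s)$. Up to a positive factor, the characteristic function of \eqref{sys} is
\begin{equation}\label{char}
p(s)=\det\Big(\frac sK\m C+\m D-\m H(s)\circ\m E(s)\Big)=\det\big(\m I-\m G(s)\big)\prod_i\Big(\frac{c_is}K+\delta_i\Big).
\end{equation}
It is real on the real axis and positive for large positive $s$. Since $\m L\m 1=\m 0$, we have $p(0)=0$ and $\operatorname{adj}\m L=\m 1\bs\gamma^T$. In particular $\bs\gamma^T\m L=\m 0^T$, and $\bs\gamma\ne\m 0$ exactly when $\m L$ has rank $N-1$. Jacobi's formula gives
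\begin{equation}\label{der}
Kp'(0)=\bs\gamma^T\bs\beta(\m d),\qquad \beta_i(\m d)=c_i+K\sum_{k,l}a_{ik}^{(l)}\tau_{ik}^{(l)}=b_i+K\sum_kH_{ik}(0)d_{ik}.
\end{equation}

\begin{lemma}\label{L1}
For fixed $\m d$, system \eqref{sys} globally synchronizes if and only if $p'(0)\ne0$ and $p$ has no root in $\overline{\mathbb C}_+\setminus\{0\}$. In that case the derivatives converge exponentially to \eqref{alpha}.
\end{lemma}
\begin{proof}
Assume the root conditions. The function $\alpha t\m 1+\m x_0$ solves \eqref{sys} if and only if $K\m L\m x_0=\m C\m g-\alpha\bs\beta$. By \eqref{der}, $\m L$ has rank $N-1$ and $\bs\gamma^T\bs\beta\ne0$, so this equation is solvable when $\alpha$ is given by \eqref{alpha}. Any other solution of \eqref{sys} differs from this one by a solution with $\m g=\m 0$.

We use the spectral decomposition of linear autonomous retarded equations \cite[Ch.~7]{HV}. For every $r$, finitely many roots satisfy $\re s\ge-r$, and each homogeneous solution is the sum of the modes of these roots and of a term $O(e^{-rt})$. For small $r>0$, the only such root is the simple root $0$, whose modes are the constant multiples of $\m 1$. By \eqref{sys}, the derivative of a homogeneous solution is therefore $O(e^{-rt})$.

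Conversely, assume synchronization. The zero solution shows that $\alpha^\star(\m 0)=0$. A root $s\in\overline{\mathbb C}_+\setminus\{0\}$ would give a homogeneous solution $e^{st}\m v$, whose real and imaginary parts cannot both have derivatives tending to zero. So there is no such root.

Suppose that $p'(0)=0$. Then there is a real $\bs\eta\ne\m 0$ with $\bs\eta^T\m L=\m 0^T$ and $\bs\eta^T\bs\beta=0$. Indeed, if $\m L$ has rank $N-1$ we take $\bs\eta=\bs\gamma$, and otherwise its left null space has dimension at least two. For large $t$, \eqref{sys} reads
\[
c_i\dot x_i(t)+K\sum_{k,l}a_{ik}^{(l)}\int_{t-\tau_{ik}^{(l)}}^t\dot x_k(u)\,du=c_ig_i-K[\m L\m x(t)]_i .
\]
Multiplying by $\eta_i$, summing, and letting $t\to\infty$, we get $0=\alpha^\star(\m g)\bs\eta^T\bs\beta=\bs\eta^T\m C\m g$. This is false for $\m g=\bs\eta$.
\end{proof}

The functions $\mu_\nu$ are continuous, absolutely homogeneous and invariant under diagonal similarity. We need two further properties.

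\begin{lemma}\label{L2}
i) If $\m Z=\m Z^T$ and $|Z_{ik}|\le1$ for all $i,k$, then $\rho(\m X\circ\m Z)\le\mr(\m X)$.

\noindent ii) If $\bs\Lambda$ is diagonal, then $\mu_\nu(\bs\Lambda\m X)\le\|\bs\Lambda\|\,\mu_\nu(\m X)$, where $\|\bs\Lambda\|=\max_i|\Lambda_{ii}|$.
\end{lemma}
\begin{proof}
The trace of $(\m X\circ\m Z)^n$ is a polynomial in the variables $Z_{ik}$, $i<k$. Its modulus is at most $N\mr(\m X)^n$ on the unit torus, and hence on the unit polydisc. This gives i). Part ii) for $\nu=\mathrm f$ is the monotonicity of the Perron root. For $\nu=\mathrm r$, we may assume $\|\bs\Lambda\|=1$. The matrix $(\bs\Lambda\m X)\circ\m Z$ has the same eigenvalues as $\m X\circ(\bs\Lambda^{1/2}\m Z\bs\Lambda^{1/2})$, to which i) applies.
\end{proof}

\head{Sufficiency in Theorem \ref{T1}:} Assume \textbf{a1)} and \textbf{a3)}, and let $\m d\in\mathcal T_\nu$. By \eqref{radii} and conjugate symmetry, $\rho(\m G(j\omega))<1$ for all $\omega\ne0$. Hence $p$ has no nonzero imaginary root.

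We extend this to $\mathbb C_+$ by the maximum principle, as in \cite{SB}, allowing for a pole of $\m G$ at the origin. The function $\tr\m G(s)^n$ is meromorphic, and by \textbf{a1)} its only possible pole in $\overline{\mathbb C}_+$ is $0$. It is bounded by $N$ on the punctured imaginary axis, so the singularity is removable. It also tends to zero at infinity in $\overline{\mathbb C}_+$. Therefore $|\tr\m G(s)^n|\le N$ on $\mathbb C_+$ for all $n$, and $\rho(\m G(s))\le1$ there.

It follows that $\det(\m I-\lambda\m G(s))$ has no zero in $\mathbb C_+$ for $0<\lambda<1$. Its limit as $\lambda\to1$ is not identically zero, because it tends to $1$ at infinity. By Hurwitz's theorem and \eqref{char}, $p$ has no root in $\mathbb C_+$.

In particular $p(s)>0$ for real $s>0$, so \textbf{a1)} and \textbf{a3)} alone imply
\begin{equation}\label{pos}
\bs\gamma^T\bs\beta(\m d)=Kp'(0)\ge0\qquad\text{for all }\m d\in\mathcal T_\nu .
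\end{equation}
The left side is affine in $\m d$, and $\mathcal T_\nu$ is a cone. Replacing $\m d$ by $t\m d$ and letting $t\to\infty$ shows that the linear part is nonnegative on $\mathcal T_\nu$. Thus $\bs\gamma^T\bs\beta(\m d)\ge\bs\gamma^T\m b$, which is positive by \textbf{a2)}. Lemma \ref{L1} completes the proof.

\head{Necessity in Theorem \ref{T1}:} Assume synchronization for all $\m d\in\mathcal T_\nu$. If all link delays equal $T$ and $T\to\infty$, then $p(s)\to\prod_i(c_is/K+\delta_i)$ locally uniformly on $\mathbb C_+$. A negative $\delta_i$ would give $p$ a root in $\mathbb C_+$ for large $T$, so \textbf{a1)} holds. For $\m d=\m 0$, Lemma \ref{L1} gives $p'(0)\ne0$ and $p(s)>0$ for real $s>0$. Hence $p'(0)>0$, which is \textbf{a2)}.

Suppose that \textbf{a3)} fails. The function $\mu_\nu(\m M_K(j\omega))$ is continuous on $\omega>0$ and tends to zero at infinity, so it equals one at some $\omega_0>0$. Take a maximizing matrix $\m Z$ with unimodular entries, symmetric if $\nu=\mathrm r$. After multiplying $\m Z$ by a unimodular constant, $1$ is an eigenvalue of $\m M_K(j\omega_0)\circ\m Z$. Define $d_{ik}\in[0,2\pi/\omega_0)$ by $e^{-j\omega_0d_{ik}}=Z_{ik}$. Then $\m d\in\mathcal T_\nu$ and $p(j\omega_0)=0$, contradicting Lemma \ref{L1}.

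\head{Critical gain (Theorem \ref{T2}):} We begin with ii). For each link, omitting the subscripts,
\[
|H(j\omega)|^2=H(0)^2-\sum_{l,m}a^{(l)}a^{(m)}\big(1-\cos\omega(\theta^{(l)}-\theta^{(m)})\big)\le H(0)^2+V\omega^2 .
\]
By the Cauchy--Schwarz inequality, for $K<K_0$ and $\omega>0$,
\[
\Big(\sum_k|H_{ik}(j\omega)|\Big)^2\le\delta_i\sum_k\frac{|H_{ik}(j\omega)|^2}{H_{ik}(0)}\le\delta_i^2+\omega^2\delta_i\sum_k\frac{V_{ik}}{H_{ik}(0)}<\delta_i^2+\frac{\omega^2c_i^2}{K^2}.
\]
All row sums of $|\m M_K(j\omega)|$ are thus below one. Together with $\mr\le\mf$, this proves ii).

For i), let $K<K'$ and $\omega>0$. Then $\m M_K(j\omega)=\bs\Lambda\m M_{K'}(j\omega)$, where $\bs\Lambda$ is diagonal and $\|\bs\Lambda\|<1$. By Lemma \ref{L2}, $\mu_\nu(\m M_K(j\omega))$ is strictly increasing in $K$ wherever it is nonzero. So \textbf{a3)} holds for $K<K^\star_\nu$, and
\begin{equation}\label{above}
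K>K^\star_\nu\quad\Longrightarrow\quad\mu_\nu(\m M_K(j\omega))>1\ \text{ for some }\omega>0 .
\end{equation}
Condition \textbf{a1)} is immediate. To check \textbf{a2)}, take $K<K'<K^\star_\nu$, and let $\m b'$ be the vector $\m b$ at gain $K'$. By \eqref{pos} with $\m d=\m 0$, we have $\bs\gamma^T\m b'\ge0$. The matrix-tree theorem gives $\bs\gamma\ge\m 0$ and $\bs\gamma\ne\m 0$. Hence
\[
\bs\gamma^T\m b=\Big(1-\frac K{K'}\Big)\sum_i\gamma_ic_i+\frac K{K'}\bs\gamma^T\m b'>0,
\]
and i) follows from Theorem \ref{T1}.

For iii), note that a node with $\delta_i=0$ has no incoming link. So $\m M_K(j\omega)=\bs\Lambda\m D^\dagger\m H(j\omega)$ with $\Lambda_{ii}=\delta_i/(\delta_i+j\omega c_i/K)$, and $\|\bs\Lambda\|<1$. Lemma \ref{L2} gives the ``if'' part. The ``only if'' part follows from the limit $\m M_K(j\omega)\to\m D^\dagger\m H(j\omega)$ as $K\to\infty$.

\head{Planar placements (Theorem \ref{T3}):} We first show that the distances $\ell_{ik}=\|\m p_i-\m p_k\|$, $i<k$, are almost everywhere linearly independent over $\mathbb Q$. A nontrivial rational combination of them is real analytic on the connected open set of configurations of distinct points. If it vanished identically there, it would vanish everywhere by continuity. But it is not differentiable at a configuration whose only coincidence is $\m p_i=\m p_k$, for a pair with nonzero coefficient. Its zero set is therefore null, and there are countably many combinations.

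Fix a placement with independent distances, and put $\m X=\m M_K(j\omega_0)$. Choose a symmetric $\m Z$ with unimodular entries and $\rho(\m X\circ\m Z)>1$. The spectral radius of $\m X\circ\m Z\circ[e^{-\sigma\ell_{ik}}]$ is continuous in $\sigma$ and tends to zero as $\sigma\to\infty$, so it equals one at some $\sigma_0>0$. After multiplying $\m Z$ by a unimodular constant, the entire function
\[
f(z)=\det\big(\m I-\m X\circ\m Z\circ[e^{-z\ell_{ik}}]\big)
\]
vanishes at $\sigma_0$. It is not identically zero, since $f(z)\to1$ as $z\to+\infty$.

By Kronecker's theorem, the flow $t\mapsto(e^{-jt\ell_{ik}})_{i<k}$ on the torus has dense orbits. By compactness, it visits any given nonempty open set within every sufficiently long time interval. We can therefore choose real numbers $t_R$ such that, as $R\to\infty$,
\[
t_R/R\to\omega_0,\qquad e^{-jt_R\ell_{ik}}\to Z_{ik}\quad(i\ne k).
\]
With $d_{ik}=R\ell_{ik}$ and $s=(z+jt_R)/R$, the function $\det(\m I-\m G(s))$ converges to $f(z)$ locally uniformly in $z$. By Hurwitz's theorem, for all large $R$ it has a zero with $z$ close to $\sigma_0$. This is a root of $p$ in $\mathbb C_+$. The last assertions of the theorem follow from Theorem \ref{T2} and \eqref{above}.

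\head{Comparison of the two radii (Theorem \ref{T4} i) and ii)):} The proof has two ingredients, a minimax formula for $\mr$ and a scalar inequality. For $\bs\zeta=\bs\xi+j\bs\phi$ with $\bs\xi,\bs\phi\in\mathbb R^N$, define the symmetric nonnegative matrix $\m S_{\m X}(\bs\zeta)$ by
\[
[\m S_{\m X}(\bs\zeta)]_{ik}=\tfrac12\big|X_{ik}e^{\zeta_k-\zeta_i}+X_{ki}e^{\zeta_i-\zeta_k}\big| .
\]
Optimizing over diagonal scalings is standard for structured singular values \cite{Doyle}, and the diagonal contraction at the end of the next proof is a device familiar from \cite{Doyle,Rump}.

\begin{lemma}\label{L3}
Let $\m X$ have zero diagonal. There is $\bs\phi$ such that
\[
\mr(\m X)\le\inf_{\bs\xi}\lambda_{\max}\big(\m S_{\m X}(\bs\xi+j\bs\phi)\big).
\]
If $\m X$ is irreducible, the reverse inequality holds for every $\bs\phi$.
\end{lemma}
\begin{proof}
Write $Y_{ik}=X_{ik}e^{\zeta_k-\zeta_i}$ and $w_{ik}=(Y_{ik}+Y_{ki})/2$, so that $\m S_{\m X}=[|w_{ik}|]$.

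Let $\m Z$ attain the maximum in \eqref{radii}, and let $(\m X\circ\m Z)\m x=\lambda\m x$ with $\m x\neq\m 0$ and $|\lambda|=\mr(\m X)$. Take $\phi_i=\arg x_i$. For any $\bs\xi$, the vector with entries $v_i=e^{-\zeta_i}x_i\ge0$ satisfies $(\m Y\circ\m Z)\m v=\lambda\m v$. Since $\m Z$ is symmetric,
\[
|\lambda|\,\|\m v\|^2=\Big|\sum_{i,k}v_iv_kZ_{ik}w_{ik}\Big|\le\m v^T\m S_{\m X}(\bs\zeta)\m v .
\]
This proves the first claim.

Now let $\m X$ be irreducible, fix $\bs\phi$, and normalize $\xi_1=0$. For $0<\epsilon\le1$, put $S^\epsilon_{ik}=(|w_{ik}|^2+\epsilon^2)^{1/2}$ for all $i,k$. The matrix $\m S^\epsilon$ is symmetric and entrywise positive. Its largest eigenvalue $\lambda_\epsilon(\bs\xi)$ is thus simple and smooth in $\bs\xi$, with a positive unit eigenvector $\m v$. We have
\[
2\lambda_\epsilon(\bs\xi)\ge2|w_{ik}|\ge|X_{ik}|e^{\xi_k-\xi_i}-|X_{ki}|e^{\xi_i-\xi_k}.
\]
A bound on $\lambda_\epsilon$ therefore bounds $\xi_k-\xi_i$ from above whenever $X_{ik}\ne0$. By irreducibility, it bounds $\bs\xi$. So $\lambda_\epsilon$ has a minimizer. As the minimum is at most $\lambda_1(\m 0)$, the minimizers lie in a compact set independent of $\epsilon$.

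At a minimizer, put $Z_{ik}=\overline{w_{ik}}/S^\epsilon_{ik}$ and $\m B=\re(\m Y\circ\m Z)$. The matrix $\m Z$ is symmetric and $|Z_{ik}|\le1$. From $\partial w_{ik}/\partial\xi_i=(Y_{ki}-Y_{ik})/2$ we get $\partial S^\epsilon_{ik}/\partial\xi_i=(B_{ki}-B_{ik})/2$. Since $\lambda_\epsilon$ is invariant under a common shift of the $\xi_i$, all its partial derivatives vanish:
\[
0=\frac{\partial\lambda_\epsilon}{\partial\xi_i}=v_i\big[(\m B^T-\m B)\m v\big]_i,\qquad i=1,\dots,N .
\]
Hence $\m B\m v=\frac12(\m B+\m B^T)\m v$. The entries of $\frac12(\m B+\m B^T)$ are $|w_{ik}|^2/S^\epsilon_{ik}$, which differ from $S^\epsilon_{ik}$ by at most $\epsilon$. It follows that $\|\m B\m v-\lambda_\epsilon\m v\|\le N\epsilon$.

Let $\epsilon\to0$ along a sequence on which $\bs\xi$, $\m Z$ and $\m v$ converge. In the limit, $\m v$ is a nonnegative unit vector and $\m B\m v=\lambda\m v$, where $\lambda=\lambda_{\max}(\m S_{\m X}(\bs\xi+j\bs\phi))$. Thus $|[(\m Y\circ\m Z)\m v]_i|\ge\lambda v_i$ for every $i$. So there is a diagonal $\bs\Lambda$ with $\|\bs\Lambda\|\le1$ and $\bs\Lambda(\m Y\circ\m Z)\m v=\lambda\m v$. By Lemma \ref{L2}, $\lambda\le\mr(\bs\Lambda\m Y)\le\mr(\m Y)=\mr(\m X)$.
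\end{proof}

\begin{lemma}\label{L4}
Let $\chi=2/\pi$. For all $q,q'\ge0$ there is a real number $\eta=\eta(q,q')$ such that, for all real $t$ and $\psi$,
\[
\big|qe^t+q'e^{-t+j\psi}\big|\ge\chi\big[q+q'+(q-q')t\big]+\eta\big(|\cos(\psi/2)|-\chi\big).
\]
\end{lemma}
\begin{proof}
If $qq'=0$, take $\eta=0$ and use $e^t\ge\max\{0,1+t\}$. Otherwise, by homogeneity and symmetry, we may assume $q=e^u/2$ and $q'=e^{-u}/2$ with $u\ge0$. Put $x=t+u$ and $f=|\cos(\psi/2)|$. The left side is then $(\sinh^2x+f^2)^{1/2}$. The square bracket is the tangent line to $\cosh$ at $u$, namely
\[
\ell(x)=A+Bx,\qquad A=\cosh u-u\sinh u,\qquad B=\sinh u .
\]
By convexity, $\ell(x)\le\cosh x$. We use the numerical facts $\chi\cosh1<1$ and $\chi<\tanh1$. Note that $A$ decreases in $u$, starting from $1$, and has a single zero $u_0$.

Suppose first that $u\le u_0$. The function $h(u)=A^2+\chi^2B^2$ has derivative
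\[
h'(u)=2u\cosh u\,\Big(\chi^2\,\frac{\sinh u}u-A\Big),
\]
and the last factor is increasing. So the maximum of $h$ on $[0,u_0]$ is attained at an endpoint. We have $h(0)=1$. At $u_0$ we have $B=\ell(1)\le\cosh1$, so $h(u_0)<1$. Hence $A^2+\chi^2B^2\le1$, and the Cauchy--Schwarz inequality gives
\[
(\sinh^2x+f^2)^{1/2}\ge(x^2+f^2)^{1/2}\ge Af+\chi Bx=\chi\ell(x)+A(f-\chi).
\]
We take $\eta=A$.

Suppose next that $u>u_0$, so that $A<0$. We take $\eta=0$ and check that $\chi\ell(x)\le|\sinh x|$. For $x\le0$, we have $\ell(x)<0$. For $0\le x\le1$, we have $\ell(x)=(1-x)A+x\ell(1)\le x\cosh1$, so $\chi\ell(x)\le x\le\sinh x$. For $x\ge1$, we have $\chi\ell(x)\le\chi\cosh x\le\sinh x$.
\end{proof}

We now prove \eqref{pi2}. Only the second inequality needs an argument, and we may assume $\varrho=\rho(|\m X|)>0$. Some irreducible principal submatrix of $|\m X|$ has Perron root $\varrho$. By Lemma \ref{L2} i), passing to a principal submatrix does not increase $\mr$. We may therefore assume that $\m X$ is irreducible. After a positive diagonal similarity, the left and right Perron vectors of $|\m X|$ are the same unit vector $\m v$. The numbers $q_{ik}=v_i|X_{ik}|v_k$ then satisfy
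\begin{equation}\label{flow}
\sum_kq_{ik}=\sum_kq_{ki}=\varrho v_i^2,\qquad\sum_{i,k}q_{ik}=\varrho .
\end{equation}
Put $\psi_{ik}=\arg X_{ki}-\arg X_{ik}+2(\phi_i-\phi_k)$, with $\arg0=0$. By Lemma \ref{L4},
\begin{align*}
\lambda_{\max}(\m S_{\m X}(\bs\zeta))&\ge\m v^T\m S_{\m X}(\bs\zeta)\m v=\sum_{i<k}\big|q_{ik}e^{\xi_k-\xi_i}+q_{ki}e^{\xi_i-\xi_k+j\psi_{ik}}\big|\\
&\ge\chi\varrho+\chi\sum_{i,k}q_{ik}(\xi_k-\xi_i)+\sum_{i<k}\eta(q_{ik},q_{ki})\big(|\cos(\psi_{ik}/2)|-\chi\big).
\end{align*}
In the last line, the first sum vanishes by \eqref{flow}. The second sum does not depend on $\bs\xi$, and it has mean zero when the $\phi_i$ are independent and uniform on $[0,2\pi)$. It is therefore nonnegative for some $\bs\phi$. For this $\bs\phi$, Lemma \ref{L3} gives $\mr(\m X)\ge\chi\varrho$, as required.

For part ii), the hypothesis provides a symmetric $\m Z$ with unimodular entries such that $\m H(j\omega)\circ\m Z=|\m H(j\omega)|$. Write $\m M_K(j\omega)=\bs\Lambda\m H(j\omega)$ with $\bs\Lambda$ diagonal. By Lemma \ref{L2} ii), $\mr$ is invariant under multiplication by a diagonal unitary matrix. So $\mr(\m M_K(j\omega))=\mr(|\bs\Lambda|\m H(j\omega))\ge\rho(|\m M_K(j\omega)|)$, and equality follows.

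\head{Sharpness of $\pi/2$:} Let $\m W$ be real and irreducible, with zero diagonal and with $|\m W|$ symmetric. The identity $|e^t+e^{-t+j\psi}|^2=4\sinh^2t+4\cos^2(\psi/2)$ shows that every entry of $\m S_{\m W}(\bs\xi+j\bs\phi)$ is smallest at $\bs\xi=\m 0$. Lemma \ref{L3} then gives
\begin{equation}\label{sym}
\mr(\m W)=\max_{\bs\phi}\lambda_{\max}\big(\m S_{\m W}(j\bs\phi)\big).
\end{equation}
The $(i,k)$ entry of $\m S_{\m W}(j\bs\phi)$ is $|W_{ik}\cos(\phi_i-\phi_k)|$ if $W_{ki}=W_{ik}$, and $|W_{ik}\sin(\phi_i-\phi_k)|$ if $W_{ki}=-W_{ik}$.

For the channels \eqref{three} built on such a matrix, $\m D=(N-1)\m I$ and
\[
\m H(j\omega)=e^{-j\omega}\big[\cos^2\tfrac\omega2\,(\m 1\m 1^T-\m I)-\sin^2\tfrac\omega2\,\m W\big].
\]
The first part of Lemma \ref{L3} with $\bs\xi=\m 0$, the entrywise triangle inequality and \eqref{sym} give
\[
\mr(\m H(j\omega))\le(N-1)\cos^2\tfrac\omega2+\mr(\m W)\sin^2\tfrac\omega2,
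\]
with equality at $\omega=\pi$. By Theorem \ref{T2} iii),
\begin{equation}\label{equiv}
\Kr=\infty\quad\Longleftrightarrow\quad\mr(\m W)\le N-1 .
\end{equation}

Consider now $\m T=[\operatorname{sgn}(k-i)]$, the extremal matrix in Pick's inequality \cite{Pick}. It is normal, with eigenvectors $(z^i)_{i}$ and eigenvalues $(1+z)/(1-z)$, where $z^N=-1$. So $\|\m T\|=\rho(\m T)=\cot\frac\pi{2N}$. To evaluate \eqref{sym}, we may reduce the phases modulo $\pi$ and relabel them so that $0\le\phi_1\le\dots\le\phi_N<\pi$. For real $\m v$ and $x_i=v_ie^{j\phi_i}$,
\[
\sum_{i,k}v_iv_k|\sin(\phi_k-\phi_i)|=\operatorname{Im}(\m x^H\m T\m x)\le\|\m T\|\,\|\m v\|^2 .
\]
Since also $\mr(\m T)\ge\rho(\m T)$, we obtain $\mr(\m T)=\cot\frac\pi{2N}$, whereas $\mf(\m T)=N-1$. Their ratio $\kappa_N$ tends to $\pi/2$, which completes the proof of Theorem \ref{T4} i). Taking $\m W=\kappa_N\m T$ in \eqref{equiv} proves the claim in the third example.

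\head{Hardness (Theorem \ref{T4} iii)):} We reduce from the maximum cut problem for simple graphs, which is NP-complete \cite{GJS}. Take a graph on $\{1,\dots,n\}$ whose largest cut has $m$ edges, and add two nodes $a$ and $b$. For $R\ge8n$, define
\[
W_{ab}=W_{ba}=R,\qquad W_{ai}=W_{ia}=1,\qquad W_{bi}=-W_{ib}=1\qquad(1\le i\le n).
\]
Put $W_{ik}=-W_{ki}=1$ for each edge with $i<k$, and let all other entries be zero. We claim that
\begin{equation}\label{cut}
\mr(\m W)=R+\frac nR+\frac{2m}{R^2}+O\Big(\frac{n^3}{R^3}\Big),
\end{equation}
where all implied constants, here and below, are absolute.

In \eqref{sym}, we may take $\phi_a=0$ and $\phi_b=\vartheta\in[-\pi/2,\pi/2]$. Then $\m S_{\m W}(j\bs\phi)=\m S_0+\m F$, where $\m S_0=r(\m e_a\m e_b^T+\m e_b\m e_a^T)$, $r=R\cos\vartheta$ and $\|\m F\|\le2n$. Let $\lambda$ be its largest eigenvalue, so that $r\le\lambda\le r+2n$. If $r<R/2$, then $\lambda<R$, which is not the maximum. So assume $r\ge R/2$.

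Put $\m u=(\m e_a+\m e_b)/\sqrt2$ and $\m y=\m F\m u$. Then $y_a=y_b=0$ and
\[
y_i=\big(|\cos\phi_i|+|\sin(\phi_i-\vartheta)|\big)/\sqrt2 .
\]
Let primes denote compression to $\m u^\perp$. Taking a Schur complement gives $\lambda=r+\m y^T(\lambda\m I-\m S_0'-\m F')^{-1}\m y$. Here $\m S_0'$ is negative semidefinite, $\m S_0'\m y=\m 0$ and $\|\m y\|^2\le2n$. Thus $\lambda=r+O(n/R)$, and expanding the inverse in powers of $\m F'$ yields
\begin{equation}\label{pert}
\lambda=r+\frac{\|\m y\|^2}r+\frac{\m y^T\m F\m y}{r^2}+O\Big(\frac{n^3}{R^3}\Big).
\end{equation}
The choice $\vartheta=0$ and $\phi_i=\pm\pi/4$, with signs given by a largest cut, proves the lower bound in \eqref{cut}.

For the upper bound, let $\epsilon_i\in[0,\pi/4]$ be the distance from $\phi_i$ to the nearest odd multiple of $\pi/4$. Then $y_i=\cos\epsilon_i+O(|\vartheta|)$. Rounding the phases to these multiples turns $|\sin(\phi_i-\phi_k)|$ into the indicator of a cut. Hence
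\[
\|\m y\|^2\le n-\tfrac12\sum_i\epsilon_i^2+O(n|\vartheta|),\qquad
\m y^T\m F\m y\le2m+O\Big(n\sum_i\epsilon_i+n^2|\vartheta|\Big).
\]
Moreover, $r\le R-R\vartheta^2/3$ and $1/r=(1+O(|\vartheta|))/R$. By \eqref{pert}, $\lambda-R-n/R-2m/R^2$ is at most
\[
\Big[-\frac{R\vartheta^2}3+O\Big(\frac{n|\vartheta|}R\Big)\Big]+\sum_i\Big[-\frac{\epsilon_i^2}{2R}+O\Big(\frac{n\epsilon_i}{R^2}\Big)\Big]+O\Big(\frac{n^3}{R^3}\Big).
\]
Completing the squares bounds each bracket from above by $O(n^2/R^3)$. This proves \eqref{cut}.

Finally, take $R=C_0n^3$, with an absolute integer $C_0$ so large that the error in \eqref{cut} is smaller than $1/R^2$. For an integer $m_0\ge0$, put $\lambda_0=R+n/R+(2m_0+1)/R^2$. Then $m\le m_0$ if and only if $\mr(\m W)\le\lambda_0$. Build the channels \eqref{three} on $N=n+2$ nodes from the matrix $(N-1)\m W/\lambda_0$. Their taps are rational and computable in polynomial time. By \eqref{equiv}, this network has $\Kr=\infty$ if and only if $m\le m_0$.

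\end{document}
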